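# BERRY–ESSEEN INEQUALITIES FOR *L*-STATISTICS WITH ARBITRARY BOUNDED WEIGHTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Denote by $X_{n:1}\le\dots\le X_{n:n}$ the order statistics of independent observations $X_1,\dots,X_n$ with a common distribution function $F$. This paper concerns the generalized $L$-statistics

$$\Phi_n=\sum_{i=1}^n h_{ni}(X_{n:i})\tag{1}$$

and the $L$-statistics with separated kernels

$$L_n=\sum_{i=1}^n c_{ni}h(X_{n:i}),\tag{2}$$

where $h$ need not be monotone. Borisov and Baklanov [1] proved tail and moment inequalities for both classes. Their bounds for $L_n$ look like the classical bounds for sums of independent variables, and the weights enter them only through $c_n=\max_i|c_{ni}|$. The weights may therefore oscillate in any manner. We ask for which $F$ and $h$ the Berry–Esseen inequality and the central limit theorem hold with the same freedom in the weights.

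Let $Z$ be standard normal. For a random variable $S$ with finite positive variance put

$$\Delta(S)=\sup_z\big|\mathbf P\{S-\mathbf ES\le z\sqrt{\operatorname{Var}S}\}-\mathbf P\{Z\le z\}\big|.$$

Write $\sigma_n^2=\operatorname{Var}L_n$ and $G=h\circ F^{-1}$. Suppose that $0<\operatorname{Var}h(X_1)<\infty$ and that $\sigma_n^2/(nc_n^2)$ is bounded over all $n$ and all weights. The second assumption is automatic for monotone $h$. We prove that the inequality

$$\Delta(L_n)\le K\,\frac{nc_n^3}{\sigma_n^3}\tag{3}$$

holds with one $K$ for all $n$ and all weights if and only if a certain third moment is finite and $G'$ has finite variation with respect to an explicit weight. For monotone $h$ we find the best $K$ up to an absolute factor. In particular, if $F$ is unimodal and $h(x)=x$, then (3) holds with $K=C\,\mathbf E|X_1-\mathbf EX_1|^3$, just as for sums. Under the same assumptions, the central limit theorem holds for all bounded weights with $\sigma_n^2$ of order $n$ if and only if $G$ belongs locally to the integral little Zygmund class. This class contains some singular functions.

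The earlier Berry–Esseen bounds known to us are mainly of two kinds. Helmers [2], van Zwet [3], and Chen and Shao [4] allow a general $F$ but require regular weights. For example, the bound in [3] contains $n\max_i|c_{n,i+1}-c_{ni}|$, and the bound in [4] contains the Lipschitz constant of a score function. Bjerve [5] allows irregular weights but requires trimming and a smooth quantile function; see also Gribkova [6]. Inequality (3) needs neither regular weights nor trimming. It does not replace these results when the weights are smooth and $F$ is rough, or when a few weights dominate, as for a sample quantile.

Sufficient conditions for asymptotic normality with general weights and a smooth quantile function go back to [7, 8]. For weights generated by a fixed regular score function, Mason and Shorack [9] found necessary and sufficient conditions. We have not found in the literature a description of the distributions that admit all bounded weights, either for normality or for the rate $n^{-1/2}$.

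We prove the upper bound for the wider class (1). The proof needs this class because it is stable when one observation is fixed. We combine Stein's method with a covariance identity, in the spirit of Chatterjee [10], and bound the best constant in terms of itself, as in Bolthausen [11]. For the converse statements we follow [1] and view $L_n$ as a Lipschitz functional of the empirical process in a space $\mathscr L_1$.

## 2. Statement of the Main Results

The letter $C$ denotes absolute positive constants. Let $\mu$ be a locally finite nonnegative measure on $(0,1)$ with $\int s(1-s)\,\mu(ds)<\infty$. Let $V$ be the right-continuous nondecreasing function with $dV=\mu$ and $\int_0^1V(u)\,du=0$. Put

$$\beta_k=\int_0^1|V(u)|^k\,du,\qquad m(u)=\int_u^1V(s)\,ds=\int(\min(u,s)-us)\,\mu(ds).\tag{4}$$

If $\int s(1-s)\,\mu(ds)=\infty$, we put $\beta_k=\infty$. The function $m$ is concave and vanishes at $0$ and $1$. By Fubini's theorem,

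$$\int m\,d\mu=\beta_2,\qquad\text{and}\qquad 2\int m|V|\,d\mu=\beta_3\ \text{ if $\mu$ has no atoms}.\tag{5}$$

For the second identity, write $m(u)=\int_u^1|V|$ where $V(u)\ge0$, and $m(u)=\int_0^u|V|$ where $V(u)\le0$.

**2.1. Generalized *L*-statistics.** After composing the kernels with $F^{-1}$, we may assume that the sample in (1) consists of variables $U_1,\dots,U_n$ uniform on $(0,1)$. Functions of locally bounded variation are taken to be right-continuous, and $|df|$ is the total variation measure of $f$.

**Theorem 1.** *Let the kernels $h_{ni}$ be locally absolutely continuous on $(0,1)$, with derivatives of locally bounded variation. Suppose that*

$$|h_{ni}'|\le g\ \text{ a.e.},\qquad |dh_{ni}'|\le\nu,\qquad i=1,\dots,n,\tag{6}$$

*for a locally integrable function $g$ and a measure $\nu$. Define $\beta_3$ and $m$ by (4) with $\mu(ds)=g(s)\,ds$, and suppose that*

$$\Gamma=\beta_3+\int m^2\,d\nu<\infty .$$

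*If $\sigma^2=\operatorname{Var}\Phi_n>0$, then*

$$\Delta(\Phi_n)\le C\,\frac{n\Gamma}{\sigma^3}.\tag{7}$$

Apart from the common majorants in (6), no relation between kernels with different indices is assumed. Taking $g=b$ and $\nu(ds)=b\,ds$ gives the following special case.

**Corollary 1.** *If every $h_{ni}'$ is bounded by $b$ and Lipschitz with constant $b$ on $(0,1)$, and $\sigma>0$, then $\Delta(\Phi_n)\le Cnb^3/\sigma^3$.*

**2.2. *L*-statistics with separated kernels.** In this subsection $h$ is measurable and $0<\operatorname{Var}h(X_1)<\infty$. The statistic (2) is distributed as $\sum c_{ni}G(U_{n:i})$, so $G$ may be changed on a null set. We use the following condition.

**(V)** The function $G$ agrees almost everywhere with a function of locally bounded variation on $(0,1)$, again denoted by $G$, and $\beta_2<\infty$ for $\mu=|dG|$.

For monotone $h$ we have $V=\pm(G-\mathbf Eh(X_1))$. Then (V) holds and $\beta_k=\mathbf E|h(X_1)-\mathbf Eh(X_1)|^k$. In general, (V) is exactly what a variance bound of the type in [1] requires.

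**Proposition.** *The supremum of $\sigma_n^2/(nc_n^2)$ over all $n$ and all nonzero weights is finite if and only if* (V) *holds. In that case it equals $\beta_2$.*

Let $K(G)\le\infty$ be the least $K$ such that (3) holds for all $n$ and all weights with $\sigma_n>0$. For $\tau>0$ put

$$\Delta_n(\tau)=\sup\{\Delta(L_n):\ c_n\le1,\ \sigma_n^2\ge\tau n\},\qquad \sup\varnothing=0.$$

If $G$ is locally absolutely continuous and $G'$ has a version of locally bounded variation, put

$$\Gamma(G)=\beta_3+\int m^2\,|dG'|.$$

Otherwise put $\Gamma(G)=\infty$.

**Theorem 2.** *Under condition* (V) *the following are equivalent:*

(a) *$\Delta_n(\tau)=O(n^{-1/2})$ for every $\tau>0$;*

(b) *$K(G)<\infty$;*

(c) *$\Gamma(G)<\infty$.*

*Moreover,*

$$K(G)\le C\,\Gamma(G),\qquad \Gamma(G)\le C\,(K(G)+\beta_1^3).\tag{8}$$

*If $h$ is monotone, then $C^{-1}\Gamma(G)\le K(G)\le C\,\Gamma(G)$.*

For a unimodal law, the second term of $\Gamma(G)$ is at most the first.

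**Corollary 2.** *Let $F$ be unimodal with a finite third moment, and let $h(x)=x$. For all $n$ and all real weights with $\sigma_n>0$,*

$$\Delta(L_n)\le C\,\frac{nc_n^3\,\mathbf E|X_1-\mathbf EX_1|^3}{\sigma_n^3}.\tag{9}$$

Consider, for instance, arbitrary weights $c_{ni}\in[1,2]$. Order statistics are nondecreasing functions of independent variables, so their covariances are nonnegative and $\sigma_n^2\ge n\operatorname{Var}X_1$. Then (9) becomes

$$\Delta(L_n)\le C\,\frac{\mathbf E|X_1-\mathbf EX_1|^3}{(\operatorname{Var}X_1)^{3/2}\sqrt n}.$$

Unimodality cannot simply be dropped from Corollary 2. If $F$ has a positive continuous density on $[0,1]$ with unbounded variation on $[1/3,2/3]$, then $K(G)=\infty$ by Theorem 2.

We turn to convergence without a rate. Write $D_tG(u)=G(u+t)-2G(u)+G(u-t)$.

**Theorem 3.** *Under condition* (V), *$\Delta_n(\tau)\to0$ for every $\tau>0$ if and only if, for every compact interval $I\subset(0,1)$,*

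$$\int_I|D_tG(u)|\,du=o(t)\qquad\text{as }t\downarrow0.\tag{10}$$

REMARK. Every locally absolutely continuous $G$ satisfies (10), because translation is continuous in $\mathscr L_1$. A jump of $G$ violates (10), in agreement with Stigler's theorem on the trimmed mean [12]. Between these cases, continuity is not sufficient and absolute continuity is not necessary.

For the first claim, let $G$ be the Cantor function and $t=3^{-k}$. Then $D_tG\ge2^{-k-1}$ on the first ninth of each of the $2^k$ intervals of generation $k$, so (10) fails. For the second, Piranian [13] and Kahane [14] constructed nonconstant monotone continuous singular functions with $D_tG=o(t)$ uniformly. A law with such a quantile function satisfies the conclusion of Theorem 3 although $G'=0$ almost everywhere.

## 3. Proofs of the Main Results

### 3.1. Proof of Theorem 1

Write $h_i$ and $\Phi$ for $h_{ni}$ and $\Phi_n$, and set $h_0=h_{n+1}=0$. Let $Y=(U_2,\dots,U_n)$. For a symmetric function $S$ of the sample, $S(u,Y)$ is its value at $U_1=u$. Let $N(s)$ and $N_Y(s)$ count the points in $(0,s]$ of the whole sample and of $Y$, respectively.

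Move one point from $u$ to $v>u$, and split $(u,v]$ at the points of $Y$. On each part the moving point has a fixed rank. Hence

$$\Phi(v,Y)-\Phi(u,Y)=\int_u^vh'_{N_Y(s)+1}(s)\,ds.\tag{11}$$

The same argument applies to any right-continuous kernels and any measure $\mu$, and gives

$$|dh_i|\le\mu\ \text{ for all }i\quad\Longrightarrow\quad|\Phi(v,Y)-\Phi(u,Y)|\le\mu((u,v]).\tag{12}$$

For such kernels the Efron–Stein inequality yields

$$\operatorname{Var}\Phi\le n\beta_2.\tag{13}$$

Let $\mathscr F_u$ be generated by $N(s)$, $s\le u$, and let $\mathscr F_u^Y$ be generated by $N_Y(s)$, $s\le u$. Put

$$\nabla_uS=\frac1{1-u}\int_u^1\mathbf E\big[S(v,Y)-S(u,Y)\mid\mathscr F^Y_u\big]\,dv.$$

The next lemma is a standard consequence of martingale theory. For $n=1$ it is the identity of Efron and Johnstone [15].

**Lemma 1.** *Let $S$ and $S'$ be symmetric functions of the sample with finite moments of conjugate orders $p,p'\in(1,\infty)$. Then*

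$$\operatorname{Cov}(S,S')=n\int_0^1\mathbf E[\nabla_uS\,\nabla_uS']\,du.$$

*The jump of the martingale $\mathbf E[S\mid\mathscr F_u]$ at $u=U_1$ is $-\nabla_{U_1}S$.*

PROOF. Given $\mathscr F_u$, the remaining $n-N(u)$ points are independent and uniform on $(u,1)$. This gives an explicit version of $M_u=\mathbf E[S\mid\mathscr F_u]$. It is absolutely continuous between sample points, is constant after the last one, and has the stated jumps. The same holds for the martingale $M'$ of $S'$. Both have paths of finite variation, so $[M,M']_1$ is the sum of the products of their jumps. By the Burkholder–Davis–Gundy and Hölder inequalities, $MM'-[M,M']$ is a uniformly integrable martingale. Thus $\operatorname{Cov}(S,S')=\mathbf E[M,M']_1$, and the $n$ sample points contribute equally. ∎

Define

$$\mathcal Hf(u)=\frac1{1-u}\int_u^1f(s)\,ds,\qquad \mathcal H^*f(v)=\int_0^v\frac{f(u)}{1-u}\,du.$$

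These operators are adjoint, and by Hardy's inequality they are bounded on $\mathscr L_p(0,1)$ for $1<p<\infty$. Put

$$A(u)=\mathcal HV(u)=\frac{m(u)}{1-u},\qquad e(u)=A(u)-V(u)=\frac1{1-u}\int_u^1(1-s)g(s)\,ds.$$

Then $A(0)=0$ and

$$A'(u)=\frac{e(u)}{1-u},\qquad A=\mathcal H^*e,\qquad \|A\|_3+\|e\|_3\le C\beta_3^{1/3}.\tag{14}$$

By (11), $\nabla_u\Phi=a(u,N_Y(u))$, where

$$a(u,k)=\frac1{1-u}\int_u^1(1-s)\,\mathbf E\big[h'_{N_Y(s)+1}(s)\mid N_Y(u)=k\big]\,ds,\qquad 0\le k<n.$$

Set $a(u,n)=0$. We have $|a(u,k)|\le e(u)$. Introduce the symmetric statistic

$$T=\sum_{j=1}^n\int_0^{U_j}\frac{a(u,N(u))}{1-u}\int_u^{U_j}h'_{N(s)+1}(s)\,ds\,du .$$

Its $j$th term is bounded in absolute value by $\big(|V|A+\mathcal H^*(e|V|)\big)(U_j)$, so $\mathbf E|T|^{3/2}<\infty$. By (11) and symmetry, for bounded symmetric $S$,

$$\mathbf E[TS]=n\int_0^1\frac{du}{1-u}\int_u^1\mathbf E\big[\nabla_u\Phi\,(\Phi(v,Y)-\Phi(u,Y))\,S(v,Y)\big]\,dv.\tag{15}$$

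Taking $S=1$ and using Lemma 1 gives $\mathbf ET=\sigma^2$.

The next lemma replaces regularity of the kernels in the index by regularity in the argument.

**Lemma 2.** *There is a nonrandom function $w$ such that $|\nabla_tT|\le w(t)$ almost surely for almost all $t$, and $\int_0^1e\,w\,dt\le C\Gamma$.*

PROOF. Put $q(u,k)=(n-k)a(u,k)$ and $\hat h_i(s)=(1-s)h_i'(s)$. By the definition of $a$,

$$q(u,k)=\mathbf E\Big[\sum_{i>k}\hat h_i(U_{n:i})\ \Big|\ N(u)=k\Big].$$

The kernels $\hat h_i$ satisfy $|d\hat h_i|\le\nu_1$, where $\nu_1(ds)=(1-s)\nu(ds)+g(s)\,ds$. Move one of the $n-k$ independent uniform points of $(u,1)$ to $u$. The mean of the sum becomes $\hat h_{k+1}(u)+q(u,k+1)$. By (12), for almost all $u$ and all $k<n$,

$$|q(u,k)-q(u,k+1)|\le\rho(u):=(1-u)g(u)+\frac1{1-u}\int_{(u,1)}(1-s)\,\nu_1(ds).\tag{16}$$

Omitting the argument $u$, we have the identity

$$a_kq_k-a_{k+1}q_{k+1}=(q_k-q_{k+1})(a_k+a_{k+1})-a_ka_{k+1}.$$

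Therefore

$$|a_kq_k-a_{k+1}q_{k+1}|\le2\rho e+e^2.\tag{17}$$

Put $Q(u)=\int_u^1(n-N(s))h'_{N(s)+1}(s)\,ds$. Then

$$T=\int_0^1\frac{a(u,N(u))}{1-u}\,Q(u)\,du,\qquad \mathbf E[Q(u)\mid\mathscr F_u]=q(u,N(u)).$$

It follows that

$$\mathbf E[T\mid\mathscr F_t]=\int_0^t\frac{a(u,N(u))}{1-u}\big\{Q(u)-Q(t)+q(t,N(t))\big\}\,du+\int_t^1\frac{\mathbf E[(aq)(u,N(u))\mid N(t)]}{1-u}\,du .$$

This expression jumps only when $N(t)$ passes from some $k$ to $k+1$. By (14) and (16), the first integral then changes by at most $A(t)\rho(t)$.

For the second integral, couple the counting processes started at time $t$ from $k$ and from $k+1$ by letting them share $n-k-1$ points. At time $u$ they differ by one with probability $(1-u)/(1-t)$, and otherwise they agree. By (17), the second integral changes by at most $\mathcal H(2\rho e+e^2)(t)$.

Thus we may take $w=A\rho+\mathcal H(2\rho e+e^2)$. Since $\mathcal H^*e=A$,

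$$\int ew=3\int Ae\rho+\int Ae^2.$$

By Fubini's theorem and (14),

$$\int Ae\rho=\int(1-u)Aeg\,du+\frac12\int(1-u)A^2g\,du+\frac12\int m^2\,d\nu .$$

Let $P(u)=(1-u)e(u)$, so that $P'=-(1-u)g$ and $P(1)=0$. Two more applications of Fubini's theorem give

$$\int(1-u)A^2g\,du=\int(A^2)'P\,du=2\int Ae^2,$$

$$\int(1-u)Aeg\,du=\frac12\int\Big(\frac A{1-u}\Big)'P^2\,du=\frac12\int(A+e)e^2.$$

Hölder's inequality and (14) complete the proof. ∎

Put $\delta=n\Gamma/\sigma^3$, $W=(\Phi-\mathbf E\Phi)/\sigma$, and $W_v=W(v,Y)$. By (13), $\sigma^2\le n\beta_3^{2/3}$. Hence

$$\delta\ge n^{-1/2},\qquad \delta\ge\beta_3^{1/3}/\sigma.\tag{18}$$

For fixed $n$, let $C_n$ be the supremum of $\Delta(\Phi)/\delta$ over all kernels, $g$, and $\nu$ satisfying the hypotheses of Theorem 1. By (18), $C_n\le\sqrt n<\infty$.

**Lemma 3.** *If $\delta\le8^{-3}$, then for every $v\in(0,1)$ and every interval $I\subset\mathbb R$,*

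$$\mathbf P\{W_v\in I\}\le|I|+\eta,\qquad \eta=C(1+C_n)\delta.$$

PROOF. Choose $u_0\in(0,1)$ with $V(u_0)=0$. Let $\tilde\Phi$ be a generalized $L$-statistic whose kernels have derivatives

$$\tilde h_i'(s)=h'_{i+\ell(s)}(s),\qquad \ell(s)=\mathbf I\{s\ge v\}-\mathbf I\{s\ge u_0\}.$$

Suppose a coordinate of $Y$ equals $s$ and has rank $k$ within $Y$. Almost everywhere, both $\Phi(v,Y)$ and $\tilde\Phi(u_0,Y)$ have derivative $h'_{k+\mathbf I\{s\ge v\}}(s)$ in this coordinate. Both functions are locally Lipschitz, so we can choose the additive constant in $\tilde\Phi$ to obtain

$$\tilde\Phi(u_0,Y)=\Phi(v,Y).\tag{19}$$

We check that $\tilde\Phi$ has characteristics comparable to those of $\Phi$. Put $b(s)=\max_i|h_i'(s)|$. The new kernels satisfy (6) with the same $g$, if we add to $\nu$ atoms of masses $2b(v)$ at $v$ and $2b(u_0)$ at $u_0$.

Let $s\le1/2$ and $I_s=(s/2,s]$. Averaging over $I_s$ gives $b(s)\le2\mu(I_s)/s+\nu(I_s)$. By (4), $\mu(I_s)\le4m(s)/s$. By concavity, $m\ge m(s)/2$ on $I_s$. By Hölder's inequality, $m(s)^3\le s^2\beta_3$. Thus

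$$m(s)^2b(s)\le8\beta_3+4\int m^2\,d\nu\le8\Gamma.$$

The case $s\ge1/2$ is symmetric. Consequently $\tilde\Gamma\le33\Gamma$.

Next, by (19),

$$\tilde\Phi-\Phi=\big[\tilde\Phi(U_1,Y)-\tilde\Phi(u_0,Y)\big]+\big[\Phi(v,Y)-\Phi(u_0,Y)\big]+\big[\Phi(u_0,Y)-\Phi(U_1,Y)\big].$$

The first and third brackets are at most $|V(U_1)|$ in absolute value. The integrand in (11) equals $h_n'$ to the right of all points of $Y$, and equals $h_1'$ to their left. So the middle bracket differs from a constant by at most $2\max_j|V(U_j)|$. For $\tilde\sigma^2=\operatorname{Var}\tilde\Phi$ this gives

$$|\tilde\sigma-\sigma|\le4\big(\mathbf E\max_jV(U_j)^2\big)^{1/2}\le4(n\beta_3)^{1/3}\le4\delta^{1/3}\sigma\le\sigma/2.$$

Hence $\Delta(\tilde\Phi)\le264\,C_n\delta$.

The event $\{|V(U_1)|\le2\beta_3^{1/3}\}$ is independent of $Y$ and has probability at least $7/8$. On this event, $|\tilde\Phi-\Phi(v,Y)|\le2\beta_3^{1/3}$ by (12) and (19). Therefore

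$$\frac78\,\mathbf P\{W_v\in I\}\le\frac{\sigma|I|+4\beta_3^{1/3}}{\sqrt{2\pi}\,\sigma/2}+528\,C_n\delta.$$

It remains to apply (18). ∎

PROOF OF THEOREM 1. Suppose first that $\delta\le8^{-3}$. Let $f_z$ be the bounded solution of Stein's equation

$$f_z'(x)-xf_z(x)=\mathbf I\{x\le z\}-\mathbf P\{Z\le z\}.$$

By [16, Lemma 2.3], $0<f_z\le1$, $|f_z'|\le1$, and $xf_z(x)$ is increasing with oscillation at most $1$. So $f_z'$ has total variation at most $2$.

Let $\lambda>0$, and let $\xi$ be uniform on $(0,1)$ and independent of the sample. Put $f(x)=\mathbf Ef_z(x+\lambda\xi)$. Stein's equation at the point $W+\lambda\xi$ gives

$$|\mathbf P\{W+\lambda\xi\le z\}-\mathbf P\{Z\le z\}|\le|\mathbf E[f'(W)-Wf(W)]|+\lambda.\tag{20}$$

Up to an additive constant, $f'(x)=\int\mathbf P\{x+\lambda\xi>y\}\,df_z'(y)$. When $x$ moves by at most $r$, the integrand changes by at most $\min(1,r/\lambda)$. It does not change at all unless $x\in[y-\lambda-r,\,y+r]$. By Lemma 3,

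$$\mathbf E\sup_{|t|\le r}|f'(W_v+t)-f'(W_v)|\le2\min(1,r/\lambda)(\lambda+2r+\eta)\le\Lambda r,\tag{21}$$

where $\Lambda=6+2\eta/\lambda$.

By Lemma 1,

$$\mathbf E[Wf(W)]=\frac n\sigma\int_0^1\frac{du}{1-u}\int_u^1\mathbf E\big[\nabla_u\Phi\,(f(W_v)-f(W_u))\big]\,dv.$$

Here $|W_v-W_u|\le r:=(V(v)-V(u))/\sigma$. Replace $f(W_v)-f(W_u)$ by $f'(W_v)(W_v-W_u)$. By (21), the mean absolute error is at most $\Lambda r^2$. Using (15) and then the Hardy and Hölder inequalities, we obtain

$$\big|\mathbf E[Wf(W)]-\sigma^{-2}\mathbf E[Tf'(W)]\big|\le\frac{2n\Lambda}{\sigma^3}\int e\,\big(V^2+\mathcal H(V^2)\big)\,du\le C\Lambda\delta.$$

Inequality (21) also gives $\mathbf E|\nabla_uf'(W)|\le\Lambda e(u)/\sigma$. Since $\mathbf ET=\sigma^2$, Lemmas 1 and 2 imply

$$\big|\sigma^{-2}\mathbf E[Tf'(W)]-\mathbf Ef'(W)\big|=\sigma^{-2}|\operatorname{Cov}(T,f'(W))|\le\frac{n\Lambda}{\sigma^3}\int ew\le C\Lambda\delta.$$

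Substitute these bounds into (20). Removing $\lambda\xi$ costs at most $\lambda$, so

$$\Delta(\Phi)\le2\lambda+C\delta\big(1+(1+C_n)\delta/\lambda\big).$$

The choice $\lambda=\delta\sqrt{1+C_n}$ gives $\Delta(\Phi)\le C\delta\sqrt{1+C_n}$. For $\delta>8^{-3}$ this inequality is trivial. Taking the supremum yields $C_n\le C\sqrt{1+C_n}$. Since $C_n$ is finite, it is bounded by an absolute constant. ∎

### 3.2. Proofs of Theorems 2 and 3

From now on $L_n=\sum c_{ni}G(U_{n:i})$. Let $\mathscr B$ be the set of $J\in C_c^\infty(0,1)$ with $|J|\le1$.

PROOF OF THE PROPOSITION. Under (V) the supremum is at most $\beta_2$ by (13).

Conversely, suppose that it equals $M<\infty$. For $J\in\mathscr B$ and $n\ge2$ take $c_{ni}=J\big(\frac{i-1}{n-1}\big)$, and put $\psi_n(u)=\mathbf EL_n(u,Y)-\mathbf EL_n$. The sum $\sum_j\psi_n(U_j)$ is an orthogonal projection of $L_n-\mathbf EL_n$, so $\|\psi_n\|_2^2\le M$.

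In the sense of distributions, $\psi_n'=J_nG'$, where $J_n$ is the Bernstein polynomial of $J$ of degree $n-1$. For smooth $G$ this follows from (11), and both sides depend continuously on $G\in\mathscr L_1(0,1)$. Since $J_n\to J$ in $C^1[0,1]$,

$$|\langle G',\zeta J\rangle|\le\sqrt M\,\|\zeta'\|_2,\qquad\zeta\in C_c^\infty(0,1),\ J\in\mathscr B.$$

Hence the distribution $G'$ is a locally finite signed measure, and $\int|\zeta|\,d\mu\le\sqrt M\|\zeta'\|_2$ for $\mu=|dG|$. By Fatou's lemma, this extends to Lipschitz $\zeta$ vanishing at $0$ and $1$, in particular to $\zeta(s)=s(1-s)$.

Now let $V_I$ and $m_I$ correspond to the restriction of $\mu$ to a compact interval $I$. The choice $\zeta=m_I$ and (5) give $\|V_I\|_2^2\le\sqrt M\|V_I\|_2$. Letting $I\uparrow(0,1)$ gives $\beta_2\le M$. ∎

In the rest of the paper (V) is assumed. Put $\varepsilon=n^{-1/2}$ and $B_n(s)=\varepsilon(N(s)-ns)$. The process $B_n$ converges weakly to a Brownian bridge $B$, and each moment of $\sup|B_n|$ is bounded in $n$.

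Let $J_n$ be measurable on $\mathbb R$ with $|J_n|\le1$, and put $\phi_n(x)=\int_0^xJ_n$. We say that $J_n$ *generates* the weights

$$c_{ni}=n\big(\phi_n(i/n)-\phi_n((i-1)/n)\big).$$

All weights with $c_n\le1$ arise in this way. For a compact interval $I\subset(0,1)$ define

$$\Xi_n(b)=\varepsilon^{-1}\int_I\big[\phi_n(s+\varepsilon b(s))-\phi_n(s)\big]\,dG(s),\qquad b\in\mathscr L_1(I,\mu).$$

This functional is $1$-Lipschitz and vanishes at $0$. Put $\bar L_n=\varepsilon(L_n-\mathbf EL_n)$.

**Lemma 4.** *Write $\bar L_n=-\Xi_n(B_n)+\mathbf E\,\Xi_n(B_n)+r_n$. If $\mu$ is carried by $I$, then $r_n=0$ almost surely. If all $J_n$ vanish outside a fixed compact subinterval $I_0$ of the interior of $I$, then $\mathbf Er_n^2\to0$ exponentially fast.*

PROOF. Almost surely no sample point is an atom of $\mu$. In both cases integration by parts, as in [1], gives

$$L_n-n\int_0^1G\,d\phi_n=-n\int_0^1\big[\phi_n(N(s)/n)-\phi_n(s)\big]\,dG(s).$$

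This proves the first assertion.

For the second, let $s$ lie to the left of $I$ and put $s_0=\min I_0$. The integrand is bounded by $1$ and vanishes unless $N(s)\ge ns_0$. By Chernoff's bound, this event has probability at most $(x\exp(1-x))^{ns_0}$, where $x=s/s_0$ stays away from $1$. For large $n$ this is at most $s^2\exp(-\gamma n)$, with $\gamma>0$ independent of $s$. The right side of $I$ is symmetric. Now apply Minkowski's inequality and $\int s(1-s)\,\mu(ds)<\infty$. ∎

For a Borel function $J$ with compact support in $(0,1)$ and $|J|\le1$, put

$$m_J(u)=\int(\min(u,s)-us)J(s)\,dG(s),\qquad\psi_J=-m_J',\qquad s_J=\|\psi_J\|_2.$$

Then $\psi_J$ is bounded, has mean zero, and satisfies $d\psi_J=J\,dG$. Hence

$$|m_J|\le m,\qquad|\psi_J|\le|V|+\beta_1,\qquad s_J\le\beta_2^{1/2}\sup|J|.\tag{22}$$

For smooth $J$ define the cubic form

$$\kappa(J)=\int_0^1\psi_J^3\,du-3\int J'm_J^2\,dG.\tag{23}$$

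It is the usual skewness coefficient in the Edgeworth expansion of an $L$-statistic. We need that expansion only for one test function.

**Lemma 5.** *Let the weights be generated by a fixed $J\in\mathscr B$ with $s_J>0$. Then $\sigma_n^2/n\to s_J^2$ and*

$$|\kappa(J)|\le Cs_J^3\liminf_{n\to\infty}\sqrt n\,\Delta(L_n).$$

PROOF. By Lemma 4 and Taylor's formula, $\bar L_n=S_n+\varepsilon R_n$, where

$$S_n=-\int JB_n\,dG=\varepsilon\sum_{j=1}^n\psi_J(U_j),\qquad R_n=-\frac12\int J'\,(B_n^2-\mathbf EB_n^2)\,dG+o(1),$$

and $o(1)$ is meant in mean square. The $R_n$ are bounded in mean square, which proves the first assertion. The pair $(S_n,R_n)$ converges in distribution to the pair $(S,R)$ obtained by replacing $B_n$ with $B$.

Let $\theta(x)=(x/s_J)\exp(-x^2/(2s_J^2))$. Then

$$\mathbf E\theta(\bar L_n)=\mathbf E\theta(S_n)+\varepsilon\,\mathbf E[\theta'(S)R]+o(\varepsilon).$$

For sums of bounded independent variables we have $|\mathbf E\sin tS_n|\le\text{const}\cdot\varepsilon|t|^3$ and

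$$\varepsilon^{-1}\mathbf E\sin tS_n\to-\frac{t^3}6\exp(-t^2s_J^2/2)\int\psi_J^3.$$

Since $\theta$ is an odd Schwartz function, Fourier inversion gives $\varepsilon^{-1}\mathbf E\theta(S_n)\to\frac16\mathbf E\theta'''(S)\int\psi_J^3$.

Further, $\operatorname{Cov}(S,B(s))=-m_J(s)$. Gaussian integration by parts gives

$$\mathbf E[\theta'(S)R]=-\frac12\,\mathbf E\theta'''(S)\int J'm_J^2\,dG.$$

Thus $\sqrt n\,\mathbf E\theta(\bar L_n)\to\frac16\kappa(J)\mathbf E\theta'''(S)$, and a direct calculation gives $\mathbf E\theta'''(S)=-3/(4\sqrt2\,s_J^3)$.

Finally, $\theta$ has mean zero under every centered normal law. Hence $|\mathbf E\theta(\bar L_n)|\le\|\theta'\|_1\Delta(L_n)\le C\Delta(L_n)$. ∎

PROOF OF THEOREM 2. Apply Theorem 1 with $h_{ni}=c_{ni}G/c_n$, $g=|G'|$, and $\nu=|dG'|$. This gives $K(G)\le C\Gamma(G)$, so (c) implies (b). Clearly (b) implies (a).

Put $M=\sup_{J\in\mathscr B}|\kappa(J)|$. If $s_J=0$ then $\kappa(J)=0$, so Lemma 5 gives $M\le CK(G)$.

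Condition (a) alone implies $M<\infty$. Indeed, choose $J_0\in\frac12\mathscr B$ with $s_{J_0}>0$. By (a), (22), and Lemma 5, $\kappa$ is bounded on a ball about $J_0$ in the uniform norm. Since

$$6\kappa(H)=\kappa(J_0+3H)-3\kappa(J_0+2H)+3\kappa(J_0+H)-\kappa(J_0),$$

it is bounded on a ball about $0$, and hence on $\mathscr B$.

To prove (8) and the equivalence, it now suffices to show that

$$\Gamma(G)\le C(M+\beta_1^3)\qquad\text{when }M<\infty.\tag{24}$$

We use the following fact twice. If a cubic form is bounded by $M$ on the unit ball, then its derivative at $J$ in the direction $H$ is bounded by $CM$ for all $J,H$ in that ball. This holds because its value at $J+tH$ is a cubic polynomial in $t$ bounded by $8M$ on $[-1,1]$.

*Step 1: local regularity.* Fix a compact interval $I$ with $\mu(I)>0$. Choose $J\in\mathscr B$ so that $J\,dG$ is close enough to $\mu|_I$ in total variation to make $m_J>0$ on $I$. The derivative of (23) in a direction $H\in\mathscr B$ supported in $I$ is

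$$3\int\psi_J^2\psi_H\,du-6\int J'm_Jm_H\,dG-3\int H'm_J^2\,dG.$$

This expression and its first two terms are bounded uniformly in $H$. Hence so is the third term. It follows that, inside $I$, the measure $m_J^2\,dG$ has a density of bounded variation. Since $m_J$ is positive and Lipschitz on $I$, the function $G$ is locally absolutely continuous and $G'$ has locally bounded variation.

Integrate by parts in (23) and use $\int m_J(\psi_J^2)'\,du=\int\psi_J^3\,du$. This gives

$$\kappa(J)=3\int Jm_J^2\,dG'-2\int\psi_J^3\,du.\tag{25}$$

The right-hand side is continuous under bounded convergence almost everywhere with respect to $du+|dG'|$, provided the supports stay in a fixed compact set. We use (25) to define $\kappa(J)$ for all compactly supported Borel $J$ with $|J|\le1$. The bound $|\kappa(J)|\le M$ persists.

*Step 2: the third moment.* Put $g=|G'|$. Since $|dg|\le|dG'|$, there is a Borel function $\omega$ with $|\omega|\le1$ and $dg=\omega\,dG'$. We may take $\omega=\pm1$ on the interior of $\{\pm G'>0\}$. Then also $\omega G'=g$ almost everywhere.

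Let $J=\omega\chi$ with $\chi\in\mathscr B$ and $\chi\ge0$. Then $J\,dG=\chi\,d\mu$ and $J\,dG'=\chi\,dg$. Reversing the integration by parts yields

$$\kappa(J)=\int\psi_J^3\,du-3\int\chi'm_J^2\,d\mu.$$

Fix $v\in(1/2,1)$. Choose $\chi$ equal to $0$ on $(0,1/4]$, equal to $1$ on $[1/2,v]$, nonincreasing on $[v,1)$, and such that $\chi'\le8$. We have $m\le\beta_1$, and $|V|\le4\beta_1$ on $[1/4,3/4]$. Therefore

$$\int\psi_J^3\,du\le M+24\int_{1/4}^{1/2}m^2\,d\mu\le M+C\beta_1^3.$$

The function $\psi_J$ is nondecreasing and is constant on $(0,1/4]$, so $\psi_J\ge-5\beta_1$ by (22). On $[1/2,v]$ the difference $\psi_J-V$ is a constant of absolute value at most $9\beta_1$. Thus $\int_{1/2}^v|V|^3\le C(M+\beta_1^3)$. Let $v\uparrow1$. For $(0,1/2)$, use $\chi(1-s)$ and the bound $\kappa\ge-M$ in the same way. We obtain

$$\beta_3\le C(M+\beta_1^3).\tag{26}$$

*Step 3: the weighted variation.* There are continuity points $u_1,u_2$ of $G'$, arbitrarily close to $0$ and $1$ respectively, at which $m^2g\le\beta_3$. Otherwise $m|V|g\ge\beta_3|m'|/m$ almost everywhere near an endpoint. The latter function is not integrable there, which contradicts (5).

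Let $I=[u_1,u_2]$ and $J=\omega\mathbf I_I$. Choose $H$ vanishing outside $I$, with $|H|\le1$ and $H\,dG'=|dG'|$ on $I$. By (22) and (25), the cubic form $\int Jm_J^2\,dG'$ is bounded by $C(M+\beta_3)$ on the unit ball. Hence so is its derivative at $J$ in the direction $H$, which equals

$$\int_Im_J^2\,|dG'|+2\int_Im_Jm_H\,dg.$$

By integration by parts, (22), and (5),

$$\Big|\int_Im_Jm_H\,dg\Big|\le2\beta_3+2\int m\,(|V|+\beta_1)\,d\mu\le5\beta_3.$$

As $I\uparrow(0,1)$, we have $m_J\uparrow m$. Thus $\int m^2|dG'|\le C(M+\beta_3)$. Together with (26), this proves (24).

*Step 4: monotone kernels.* It remains to show that $\beta_1^3\le CK(G)$ for monotone $h$. With $n=2$ and weights $\pm(-1,1)$ we obtain $L_2=|h(X_1)-h(X_2)|$. By Jensen's inequality, $\mathbf EL_2\ge\beta_1$.

Consider the three pairwise distances between $h(X_1)$, $h(X_2)$, $h(X_3)$. One of them is the sum of the other two. So their absolute deviations from $\mathbf EL_2$ add up to at least $\mathbf EL_2$, and taking expectations gives $\mathbf EL_2\le3\sigma_2$. Since $L_2\ge0$, it follows that $\Delta(L_2)\ge\mathbf P\{Z<-3\}$. Hence

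$$K(G)\ge\tfrac12\mathbf P\{Z<-3\}(\beta_1/3)^3.\qquad∎$$

PROOF OF COROLLARY 2. The function $F$ is convex to the left of a mode and concave to its right. So $G=F^{-1}$ is locally Lipschitz, and $G'\ge0$ is first nonincreasing and then nondecreasing; either part may be absent. Write $G'=g_0+g_1+g_2$, where $g_0\ge0$ is constant, $g_1$ is nonincreasing with $g_1(1-)=0$, and $g_2$ is nondecreasing with $g_2(0+)=0$.

Since $m'=-V$, both $2\int_0^sm|V|$ and $2\int_s^1m|V|$ are upper bounds for $m(s)^2$. Integrate the first against $|dg_1|$ and the second against $dg_2$. By Fubini's theorem and (5),

$$\int m^2\,|dG'|\le2\int m|V|(g_1+g_2)\,du\le\beta_3.$$

Thus $\Gamma(G)\le2\,\mathbf E|X_1-\mathbf EX_1|^3$, and Theorem 2 applies. ∎

PROOF OF THEOREM 3. All intervals below have endpoints that are not atoms of $\mu$. For an interval $I$, let $G_I$ be a function on $\mathbb R$ with $dG_I=\mathbf I_I\,dG$.

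The functionals $\Xi_n$ are $1$-Lipschitz on the separable space $\mathscr L_1(I,\mu)$ and vanish at $0$. Hence every sequence of them has a subsequence converging pointwise to a $1$-Lipschitz functional $\Xi$. Along that subsequence, $\Xi_n(B_n)\to\Xi(B)$ in distribution and with all moments. For an interval $I'\subset I$, real $x$, and $y>0$, integration by parts gives

$$\Xi_n((x+y)\mathbf I_{I'})-2\,\Xi_n(x\mathbf I_{I'})+\Xi_n((x-y)\mathbf I_{I'})=-\varepsilon^{-1}\int J_n(s+\varepsilon x)\,D_{\varepsilon y}G_{I'}(s)\,ds.\tag{27}$$

*Sufficiency.* Assume (10). The functions $D_tG_{I'}$ and $\mathbf I_{I'}D_tG$ agree except within distance $t$ of the endpoints of $I'$. There both are $o(1)$ uniformly. Thus $\|D_tG_{I'}\|_1=o(t)$, and the expression (27) tends to zero.

For every limit $\Xi$, the continuous function $x\mapsto\Xi(x\mathbf I_{I'})$ therefore has zero second differences and vanishes at $0$. So it is linear. Also, $\Xi$ is additive on functions with disjoint supports. Hence $\Xi$ is linear on step functions, and by density on all of $\mathscr L_1(I,\mu)$. In particular, $\Xi(B)$ is normal, possibly degenerate.

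Now take any weights with $c_n\le1$, and split $L_n$ according to $G=G_I+(G-G_I)$. By Lemma 4 and the preceding argument, the quadratic Wasserstein distance from the first part of $\bar L_n$ to the family of centered normal laws tends to zero. By (13) and (5), the second part has variance at most

$$\int_{I^c}\int_{I^c}(\min(s,t)-st)\,\mu(ds)\,\mu(dt).$$

This tends to zero as $I\uparrow(0,1)$, because $\beta_2<\infty$. So the distance from $\bar L_n$ itself to the centered normal laws tends to zero. Along any sequence with $\sigma_n^2\ge\tau n$, this implies $\Delta(L_n)\to0$. Hence $\Delta_n(\tau)\to0$.

*Necessity.* Suppose that $\Delta_n(\tau)\to0$ for all $\tau>0$, but that (10) fails on an interval $I_0$. Since $G$ has locally bounded variation, $t\mapsto\int_{I_0}|D_tG|$ is Lipschitz for small $t$. The ratio of consecutive values of $\varepsilon=n^{-1/2}$ tends to $1$. So there is $\gamma>0$ such that

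$$\int_{I_0}|D_\varepsilon G|\,du\ge\gamma\varepsilon\qquad\text{for infinitely many }n.$$

For these $n$ put $J_n=-\mathbf I_{I_0}\operatorname{sign}D_\varepsilon G$. Choose $I$ containing $I_0$ in its interior, and pass to a subsequence with $\Xi_n\to\Xi$. Formula (27) with $I'=I$, $x=0$, $y=1$ gives

$$\Xi(1)+\Xi(-1)\ge\gamma.\tag{28}$$

Let $H$ be continuous with compact support in the interior of $I$, and put $l_H(b)=\int_IHb\,dG$. Consider the weights generated by $(J_n+H)/(1+\sup|H|)$. By Lemma 4, the corresponding $\bar L_n$ converge, in distribution and with second moments, to a nonzero multiple of

$$\Xi(B)-\mathbf E\,\Xi(B)+l_H(B).$$

By our assumption, this variable is normal or degenerate for every $H$. Thus $\Xi(B)$ and the variables $l_H(B)$ are jointly Gaussian.

Subtract from $\Xi(B)-\mathbf E\,\Xi(B)$ its orthogonal projection onto the closed linear span of the $l_H(B)$. The remainder is independent of the family $\{l_H(B)\}$. A countable family of the $l_H$ separates the points of $\mathscr L_1(I,\mu)$, and so generates its Borel $\sigma$-algebra. The remainder is therefore also a function of $\{l_H(B)\}$, and must vanish.

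Hence $\Xi(B)-\mathbf E\,\Xi(B)$ is a mean square limit of linear functionals of $B$. Since $-B$ has the same law as $B$,

$$\Xi(B)+\Xi(-B)=2\,\mathbf E\,\Xi(B)\qquad\text{almost surely}.$$

The law of $B$ has full support in $C(I)$, and hence in $\mathscr L_1(I,\mu)$. By continuity, $\Xi(b)+\Xi(-b)$ does not depend on $b$. It equals $0$ at $b=0$, which contradicts (28). ∎

## References

1. *Borisov I. S. and Baklanov E. A.*, "Probability inequalities for generalized $L$-statistics," Siberian Math. J., **42**, No. 2, 217–231 (2001).
2. *Helmers R.*, "The order of the normal approximation for linear combinations of order statistics with smooth weight functions," Ann. Probab., **5**, No. 6, 940–953 (1977).
3. *van Zwet W. R.*, "A Berry–Esseen bound for symmetric statistics," Z. Wahrsch. Verw. Gebiete, **66**, 425–440 (1984).
4. *Chen L. H. Y. and Shao Q.-M.*, "Normal approximation for nonlinear statistics using a concentration inequality approach," Bernoulli, **13**, No. 2, 581–599 (2007).
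5. *Bjerve S.*, "Error bounds for linear combinations of order statistics," Ann. Statist., **5**, No. 2, 357–369 (1977).
6. *Gribkova N. V.*, "On analogues of the Berry–Esseen inequality for truncated linear combinations of order statistics," Theory Probab. Appl., **38**, No. 1, 142–149 (1993).
7. *Chernoff H., Gastwirth J. L., and Johns M. V. Jr.*, "Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation," Ann. Math. Statist., **38**, 52–72 (1967).
8. *Stigler S. M.*, "Linear functions of order statistics," Ann. Math. Statist., **40**, 770–788 (1969).
9. *Mason D. M. and Shorack G. R.*, "Necessary and sufficient conditions for asymptotic normality of $L$-statistics," Ann. Probab., **20**, No. 4, 1779–1804 (1992).
10. *Chatterjee S.*, "A new method of normal approximation," Ann. Probab., **36**, No. 4, 1584–1610 (2008).
11. *Bolthausen E.*, "An estimate of the remainder in a combinatorial central limit theorem," Z. Wahrsch. Verw. Gebiete, **66**, 379–386 (1984).
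12. *Stigler S. M.*, "The asymptotic distribution of the trimmed mean," Ann. Statist., **1**, No. 3, 472–477 (1973).
13. *Piranian G.*, "Two monotonic, singular, uniformly almost smooth functions," Duke Math. J., **33**, 255–262 (1966).
14. *Kahane J.-P.*, "Trois notes sur les ensembles parfaits linéaires," Enseign. Math., **15**, 185–192 (1969).
15. *Efron B. and Johnstone I. M.*, "Fisher's information in terms of the hazard rate," Ann. Statist., **18**, No. 1, 38–62 (1990).
16. *Chen L. H. Y., Goldstein L., and Shao Q.-M.*, Normal Approximation by Stein's Method, Springer, Heidelberg (2011).
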